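\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Tuninetti's Outer Bound for the Memoryless Cooperative Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cooperative interference channel two source-destination pairs share a memoryless medium on which all four nodes both transmit and listen. Tuninetti added two sum-rate constraints to the cut-set bound for this network. This paper gives a short proof of her theorem. The code is run on an auxiliary channel over which both messages can only be guessed, and the relative entropy between the true channel and the auxiliary one is exactly the claimed bound. One use of Jensen's inequality takes the place of Fano's inequality, the genie and the single-letterization of block entropies. The cut-set constraints and the extensions to cognitive nodes and to more users follow from the same argument. The result holds for finite alphabets and for the Gaussian noise channel with finite out-of-band input alphabets. For general alphabets it holds after taking the closure of the outer region, which cannot always be omitted.
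\end{abstract}

\section{Introduction}
\label{sec:intro}
Outer bounds tell how much of the rate lost to interference can be recovered by cooperation. The cut-set bound~\cite{cover} applies to every memoryless network, but its sum-rate constraint lets the destinations decode jointly and is often loose. Better constraints are usually obtained by handing side information to one destination, as Kramer did for the Gaussian channel without cooperation~\cite{kramer}.

Constraints of this kind were derived for source cooperation in~\cite{tunITA,pvTX}, for destination cooperation in~\cite{pvRX} and for output feedback in~\cite{suhtse}. Tuninetti~\cite[Thm.~2]{tun} unified them in a theorem for channels on which all nodes cooperate. Related bounds for larger networks use several nested cuts. Shomorony and Avestimehr~\cite{shav} treated deterministic networks, again by Fano's inequality and the chain rule. Kamath and Kim~\cite{kk} gave a bound for noisy networks in terms of the directed information along an ordered partition of the nodes.\footnote{We cite \cite{kk} from memory and make no comparison with its proof.}

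A different way to prove a converse is to compare the behavior of one code on two channels. This is the meta-converse of Polyanskiy, Poor and Verd\'u~\cite{ppv}; see~\cite{pv} for channels with feedback. The closest use of it that we know is by Fong and Tan~\cite{fongtan}, who obtain strong converses for multicast networks from a `simulating distribution' that removes all dependence across one cut. Yao and Jafar~\cite{yaojafar} use `broken' channels in a similar way for non-signaling codes.

\smallskip
Our contribution is a proof of Tuninetti's theorem by this method. The point is that one auxiliary channel can break two nested cuts at once. On that channel the first destination hears no other node, and the second source is heard by no other node. Both messages must then be guessed, and the relative entropy paid for the change is the right-hand side of her inequality. Neither the bound nor the change-of-channel principle is new, and the two cuts are those implicit in the side information chosen in~\cite{tun}. What we add is the auxiliary channel and the resulting proof.

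\smallskip
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the theorem and discusses its proof and extensions. Section~\ref{sec:awgn} deals with Gaussian noise, and Section~\ref{sec:conc} sums up. The complete proof is in the Appendix.

\section{Channel Model}
\label{sec:model}

{\bf Cooperative Interference Channel.}
There are $2K$ full-duplex nodes, with $K=2$ unless stated otherwise. Node $i$ has input $X_i$ and output $Y_i$. We write $\bX,\bY$ for the tuples of all inputs and all outputs, and $X_T,Y_T$ for those of a set $T$ of nodes. A superscript $t$ denotes the first $t$ symbols of a sequence. The channel $p(\by|\bx)$ is memoryless: given the messages, the past symbols and the inputs $\bX_t$ at time $t$, the outputs $\bY_t$ have law $p(\cdot|\bX_t)$. Logarithms are in base~2.

\smallskip
{\bf Codes.}
In a code of length $N$, source $i\in[1:K]$ holds a message $W_i$, uniform on $\lceil 2^{NR_i}\rceil$ values. The messages are independent. The input $X_{j,t}$ of any node $j$ is a function of $Y_j^{t-1}$ and of its own message, if it has one. Destination $i+K$ computes an estimate $\widehat W_i$ from $Y_{i+K}^N$. A rate vector is achievable if, for every $\epsilon>0$, there are arbitrarily long codes with $\PP[\widehat W_i\ne W_i]\le\epsilon$ for all $i$. The closure of the set of achievable vectors is the capacity region $\mathcal{C}$.

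\smallskip
{\bf Alphabets and Costs.}
The alphabets are standard Borel spaces, for instance finite, countable or Euclidean, and all maps are measurable. Constraints $\frac1N\sum_t\EE[c_j(X_{j,t})]\le\mathsf{P}_j$, with $c_j\ge0$, may be imposed. An input distribution is {\em admissible} if $\EE[c_j(X_j)]\le\mathsf{P}_j$ for each imposed constraint.

\section{Main Result: The Outer Bound by a Change of Channel}
\label{sec:main}

Recall that the cut-set constraints are
\begin{align}
R(S\to S^c)\le I(X_S;Y_{S^c}|X_{S^c}),\quad S\subset[1:4],
\label{eq:cut}
\end{align}
where $R(S\to S^c)$ is the total rate of the messages with source in $S$ and destination outside $S$. Seven sets $S$ are crossed by a message. The two constraints of~\cite{tun} are
\begin{subequations}
\label{eq:sum}
\begin{align}
R_1+R_2&\le I(X_1,X_2,X_4;Y_3|X_3)\nonumber\\
&\quad+I(X_2;Y_1,Y_4|Y_3,X_1,X_3,X_4),\label{eq:sum a}\\
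R_1+R_2&\le I(X_1,X_2,X_3;Y_4|X_4)\nonumber\\
&\quad+I(X_1;Y_2,Y_3|Y_4,X_2,X_3,X_4).\label{eq:sum b}
\end{align}
\end{subequations}
Let $\mathcal{O}$ be the set of pairs $(R_1,R_2)\in\mathbb{R}_+^2$ for which a single admissible input distribution satisfies all of~\eqref{eq:cut} and~\eqref{eq:sum}. The Appendix proves the following.

\begin{theorem}[Tuninetti~\cite{tun}]
\label{thm:main}
Every memoryless two-user cooperative interference channel has $\mathcal{C}\subseteq\overline{\mathcal{O}}$. If the alphabets are finite, then $\mathcal{O}$ is closed and $\mathcal{C}\subseteq\mathcal{O}$.
\end{theorem}

\smallskip
{\bf Remark: Relationship with earlier proofs.}
The proof of~\eqref{eq:sum a} in~\cite{tun} applies Fano's inequality to each message, gives $(W_1,Y_1^N,Y_3^N)$ to node~4, and regroups the result into three block entropies. Each entropy is expanded over time and has its conditioning adjusted, and the pieces are then reassembled into mutual informations. This leaves a sum over $t$, which still needs the usual time-sharing step. The cut-set constraints are quoted separately. The regrouping takes some care, because one term is conditioned on future values of $Y_3$. The proof in~\cite{shav} meets the same conditioning, and uses determinism of the channel to remove it.

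The present proof has no block entropies and no conditioning to adjust. Its only estimate is~\eqref{eq:jensen}, which does not depend on the structure of the network. That structure enters through two identities: the guessing probability~\eqref{eq:guess} and the relative entropy~\eqref{eq:cost}. The bound comes out directly in single-letter form, with the same input distribution in all nine constraints.

\smallskip
{\bf Remark: Extension to more users.}
For any $K$, take sets of nodes $\emptyset=T_0\subset T_1\subset\dots\subset T_m$. Let $J$ be the set of users $i$ such that some $T_j$ contains destination $i+K$ but not source $i$. Thm.~\ref{thm:main} remains true when $\mathcal{O}$ is defined by the constraints
\begin{align}
\sum_{i\in J}R_i\le\sum_{j=1}^m I(\bX;Y_{T_j\setminus T_{j-1}}|Y_{T_{j-1}},X_{T_j})
\label{eq:chain}
\end{align}
for all such chains, as shown at the end of the Appendix. These are the nested-cut bounds of~\cite{shav,kk}. For example, let $K=4$, $T_1=\{4,5\}$, $T_2=T_1\cup\{1,6\}$ and $T_3=T_2\cup\{2,7\}$. This gives the bound on $R_1+R_2+R_3$ outlined in~\cite[Appendix]{tun}, with the destination inputs, which do not appear there, included.

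\smallskip
{\bf Remark: Extension to cognitive nodes.}
The proof of~\eqref{eq:sum a} restricts the encoders only through~\eqref{eq:shield}, for the sets $\{3\}$ and $\{1,3,4\}$. It is therefore enough that $X_{3,t}$ be a function of $Y_3^{t-1}$, and that $X_{1,t}$ and $X_{4,t}$ be functions of $(W_1,Y_1^{t-1},Y_3^{t-1},Y_4^{t-1})$. Node~2 may use both messages and all past outputs. These are the relaxed conditions of~\cite[eq.~(7)]{tun}.

\smallskip
{\bf Remark: On the closure.}
No closure is written in~\cite{tun}, but one is needed if arbitrary infinite alphabets are allowed. Let $X_1=(b,n)\in\{0,1\}\times\{2,3,\dots\}$, let $Y_3$ be the bit $b$ flipped with probability $1/n$, and let all other alphabets be singletons. Uncoded transmission with $n\ge N/\epsilon$ achieves $(1,0)$. Yet the right-hand side of~\eqref{eq:sum a} is $I(X_1;Y_3)\le1-H(Y_3|X_1)<1$ for every input distribution.

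\section{The Gaussian Noise Channel}
\label{sec:awgn}
Thm.~\ref{thm:main} covers the Gaussian model of~\cite{tun}. In it, $X_i=(V_i,U_i)$ and $Y_i=(F_i,G_i)$. The out-of-band output $F_i$ is a finite-valued function of $\mathbf{V}$. The in-band outputs are $\mathbf{G}=\mathbf{H}\mathbf{U}+\mathbf{Z}$, where $\mathbf{H}$ is fixed, $\EE|U_i|^2\le\mathsf{P}_i$, and the noise $\mathbf{Z}$ is zero-mean proper complex Gaussian with nonsingular covariance.

The standard evaluation below, which is not used in the proof of Thm.~\ref{thm:main}, shows that the closure can be dropped when $\mathbf{V}$ has a finite alphabet. This includes purely in-band cooperation. Every term in~\eqref{eq:cut} and~\eqref{eq:sum} has the following form, with $A,B$ disjoint subsets of $T$:
\begin{align*}
&I(\bX;Y_A|Y_B,X_T)\\
&=H(F_A|Y_B,X_T)+h(G_A|F_A,Y_B,X_T)-h(Z_A|Z_B)\\
&\le H(F_A|F_B,V_T)+\log\det(\pi e\Lambda)-h(Z_A|Z_B).
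\end{align*}
Here $\Lambda$ is the second-moment matrix of the error of the best linear estimate of $G_A$ from $(G_B,U_T)$. We used that a complex vector with second-moment matrix $\Lambda$ has differential entropy at most $\log\det(\pi e\Lambda)$~\cite{nm}. Equality holds in all terms at once if $\mathbf{U}$ is zero-mean proper Gaussian and independent of $\mathbf{V}$.

The last line depends only on the law of $\mathbf{V}$ and on $\EE[\mathbf{U}\mathbf{U}^\dagger]$, which range over a compact set. It is upper semicontinuous in them, since $\det\Lambda$ is an infimum, over linear estimators, of continuous functions. Hence $\mathcal{O}$ is closed and $\mathcal{C}\subseteq\mathcal{O}$.

\section{Conclusions}
\label{sec:conc}
Each of Tuninetti's sum-rate bounds is the relative entropy between the channel and an auxiliary channel on which both messages must be guessed. Seen in this way, the sum-rate bounds and the cut-set bounds have the same short proof: the former break two nested cuts and the latter break one.

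\section*{Appendix}
We prove Thm.~\ref{thm:main} in the notation of finite alphabets, and then say how to read it in general. Fix a code of length $N$ with error probabilities at most $\epsilon$, and let $\PP$ be the law of its messages and outputs. Put
\begin{align}
p(\bx,\by):=\frac1N\sum_{t=1}^N\PP[\bX_t=\bx,\bY_t=\by]=p(\bx)\,p(\by|\bx).
\label{eq:avg}
\end{align}
The input distribution $p(\bx)$ is admissible. All conditional laws $p(\cdot|\cdot)$ and mutual informations below refer to~\eqref{eq:avg}; conditional laws given values of probability zero are fixed arbitrarily.

\smallskip
{\bf Changing the channel.}
Let $\QQ$ be the law obtained by running the same code on another memoryless channel $q(\by|\bx)$, and let
\[
D_q:=\EE_p\Big[\log\frac{p(\bY|\bX)}{q(\bY|\bX)}\Big].
\]
For any event $E$ and any $r\ge0$,
\begin{align}
\QQ[E]\le2^{-Nr}\quad\Longrightarrow\quad r\,\PP[E]\le D_q+1/N.
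\label{eq:meta}
\end{align}
To see this, assume $D_q<\infty$. The likelihood ratio of $\QQ$ to $\PP$ is $L=\prod_t q(\bY_t|\bX_t)/p(\bY_t|\bX_t)$, so $\EE_\PP[\log L]=-ND_q$ by~\eqref{eq:avg}. Jensen's inequality gives
\begin{align}
Nr\,\PP[E]-ND_q&=\EE_\PP\big[\log(2^{Nr1_E}L)\big]\nonumber\\
&\le\log\EE_\QQ\big[2^{Nr1_E}\big]\le\log(1+1)=1.
\label{eq:jensen}
\end{align}

Call a set $T$ of nodes {\em shielded} if the marginal $q(y_T|\bx)$ depends on $\bx$ only through $x_T$. Under $\QQ$, given the messages and all past outputs, $Y_{T,t}$ then has law $q(\cdot|X_{T,t})$. Moreover, $X_{T,t}$ is a function of $Y_T^{t-1}$ and of the messages held in $T$. Hence
\begin{align}
\QQ[Y_T^N=y_T^N\,|\,\text{all messages}]=\prod_t q(y_{T,t}|x_{T,t})
\label{eq:shield}
\end{align}
involves no message held outside $T$. So, under $\QQ$, {\em a message held outside a shielded set $T$ is independent of $Y_T^N$ and the other messages, taken jointly.}

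\smallskip
{\bf The sum-rate constraints.}
Choose the channel
\begin{align}
q(\by|\bx):={}&p(y_3|x_3)\;p(y_1,y_4|y_3,x_1,x_3,x_4)\nonumber\\
&\times p(y_2|y_1,y_3,y_4,\bx).
\label{eq:q}
\end{align}
Summing over $y_2$ shows that $\{1,3,4\}$ is shielded. Summing also over $y_1,y_4$ shows that $\{3\}$ is shielded. Thus, under $\QQ$, the message $W_1$ is independent of $\widehat W_1$, and $W_2$ is independent of $(W_1,\widehat W_1,\widehat W_2)$. The event $E=\{\widehat W_1=W_1,\widehat W_2=W_2\}$ therefore has
\begin{align}
\QQ[E]=\frac{1}{\lceil2^{NR_1}\rceil}\cdot\frac{1}{\lceil2^{NR_2}\rceil},
\label{eq:guess}
\end{align}
while $\PP[E]\ge1-2\epsilon$. The last factor of~\eqref{eq:q} cancels in the ratio $p/q$, which leaves
\begin{align}
D_q&=\EE_p\Big[\log\frac{p(Y_3|\bX)}{p(Y_3|X_3)}\Big]\nonumber\\
&\quad+\EE_p\Big[\log\frac{p(Y_1,Y_4|Y_3,\bX)}{p(Y_1,Y_4|Y_3,X_1,X_3,X_4)}\Big].
\label{eq:cost}
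\end{align}
These two terms are, by definition, the two mutual informations in~\eqref{eq:sum a}. So~\eqref{eq:meta} with $r=R_1+R_2$ gives~\eqref{eq:sum a} with
\[
\delta:=2\epsilon(R_1+R_2)+1/N
\]
added to its right-hand side. Exchanging the users gives the same for~\eqref{eq:sum b}.

\smallskip
{\bf The cut-set constraints.}
Choose instead $q(\by|\bx):=p(y_{S^c}|x_{S^c})\,p(y_S|y_{S^c},\bx)$. Now $S^c$ is shielded, so the messages crossing the cut are all decoded correctly with $\QQ$-probability at most $2^{-NR(S\to S^c)}$. Since $D_q=I(X_S;Y_{S^c}|X_{S^c})$, \eqref{eq:meta} gives~\eqref{eq:cut} to within $\delta$.

\smallskip
{\bf The limit.}
The same $p(\bx)$ was used throughout, so $([R_1-\delta]^+,[R_2-\delta]^+)\in\mathcal{O}$. For an achievable pair, $\delta$ can be made arbitrarily small. Hence $\mathcal{C}\subseteq\overline{\mathcal{O}}$. With finite alphabets the admissible distributions form a compact set on which all the mutual informations are continuous, so $\mathcal{O}$ is closed.

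\smallskip
{\bf General alphabets.}
Read each $p(\cdot|\cdot)$ as a regular conditional distribution, and products as compositions of kernels. On standard Borel spaces relative entropy obeys the chain rule~\cite{gray}
\[
D(\mu_{AB}\|\nu_{AB})=D(\mu_A\|\nu_A)+\EE_{\mu_A}\big[D(\mu_{B|A}\|\nu_{B|A})\big].
\]
With $D_q=\EE_p[D(p(\cdot|\bX)\|q(\cdot|\bX))]$, this gives both $D(\PP\|\QQ)=ND_q$ and the values of $D_q$ found above. When $D_q<\infty$, take $L=(d\PP/d\QQ)^{-1}$ in~\eqref{eq:jensen}. Nothing else changes. \hfill$\square$

\medskip
{\bf More users.}
To obtain~\eqref{eq:chain}, choose
\[
q(\by|\bx):=p(y_{T_m^c}|y_{T_m},\bx)\prod_{j=1}^m p(y_{T_j\setminus T_{j-1}}|y_{T_{j-1}},x_{T_j}).
\]
Every $T_j$ is shielded, and $D_q$ is the right-hand side of~\eqref{eq:chain}, as in~\eqref{eq:cost}. For $i\in J$, the first $T_j$ that contains destination $i+K$ does not contain source $i$. List the users of $J$ in nondecreasing order of that index $j$. Under $\QQ$, each $W_i$ is independent of the tuple formed by $\widehat W_i$ and all earlier messages and estimates. So the messages in $J$ are all decoded correctly with $\QQ$-probability at most $2^{-N\sum_{i\in J}R_i}$, and with $\PP$-probability at least $1-K\epsilon$. Apply~\eqref{eq:meta} and pass to the limit as before.

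\end{document}
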